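# Exact Convergence Conditions for Cooperative Multi-player Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a team of players who want to maximize the sum of their rewards. Each reward is an unknown function of all the actions, and the action sets are compact and convex. Players exchange reward values over a Markovian network that carries each player's rewards to every other player with positive frequency. Bistritz and Bambos proposed a learning algorithm for this problem, with step size of order $t^{-p}$ and sampling radius of order $t^{-q}$. We determine exactly for which $0<p\le1$ and $q>0$ it converges with probability 1 to the set of KKT points. It does so in every game with twice continuously differentiable rewards if and only if $p-q>\frac12$ and $p+2q>1$. It does so in every such game whose KKT values contain no interval, which includes the concave case, if and only if $p>2q$. Hence the earlier condition $p>\frac{q+3}{4}$ is unnecessary, while the earlier guarantee for non-concave games fails when $p+2q\le1$. We also show that with truncated Gaussian perturbations, $p-q>\frac12$ alone suffices. If $2p-3q>1$, this variant converges to the set of Clarke stationary points for arbitrary Lipschitz rewards.

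## 1 Introduction

Transmitters that share a channel, or vehicles that share a road, affect each other's performance in ways that none of them can model. Even when they are programmed to cooperate, each sees only its own reward and the few reward values that its neighbors relay. Bistritz and Bambos [1] proposed an algorithm for such teams, in which each player perturbs its action and takes a gradient step based on the rewards that have reached it. Their main theorem states that, for twice continuously differentiable rewards, the action profile converges with probability 1 to the KKT set if

$$0<p,q\le 1,\qquad p-q>\tfrac12,\qquad p>\tfrac{q+3}{4}.\tag{1}$$

They attribute the last inequality to the bias caused by uneven communication.

In this paper, we find the exact conditions on $(p,q)$. Uneven communication turns out to impose no condition at all. For the class of all twice continuously differentiable games, the requirement is

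$$p-q>\tfrac12\qquad\text{and}\qquad p+2q>1.\tag{2}$$

This admits tunings outside (1), such as $(0.7,0.17)$. It also excludes tunings inside (1), such as the example $(0.8,0.1)$ given in [1]. For these we construct games in which convergence fails with positive probability, so the non-concave part of [1, Theorem 1] does not hold as stated.

If we also assume that the values of the objective on the KKT set contain no interval, the exact requirement is only $p>2q$. This range strictly contains (1). In particular, the conclusion of [1] for concave objectives is correct, and it extends to every $p\in(0,1]$ once $q<p/2$.

The condition $p+2q>1$ arises because independent spherical perturbations produce an expected update that need not be a gradient. We remove this condition by changing the law of the perturbations, with no additional communication. When $2p-3q>1$, the modified algorithm needs only Lipschitz rewards.

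### 1.1 Previous Work

The estimator in [1] comes from one-point bandit optimization [2] and simultaneous perturbation [3]. Later work on the same team problem uses two-point estimators. Tang, Ren and Li [4] bound expected errors of averaged quantities under bounded delays, for constrained convex and unconstrained non-convex costs. Zheng, Javidi and Touri [5] obtain non-convex rates with diminishing parameters. These works give sufficient conditions for other algorithms. We know of no earlier necessary and sufficient condition for this problem.

In stochastic approximation, there are two classical routes to convergence. One uses square-summable noise [6]. The other allows larger noise but requires the critical values to have empty interior [7]. Our positive results follow these routes, and we do not claim their tools as new. We use the Moreau envelope argument of Davis and Drusvyatskiy [8], which was applied to dependent data in [9], and the Poisson equation for Markov noise [10]. Smoothing with a vanishing radius goes back to [11, 12], and Gaussian estimators appear in [13, 4].

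Our main technical contribution is the necessity of (2). It starts from Whitney's observation that a function can vary along a connected set of critical points [14]. This phenomenon underlies known pathologies of gradient flows [15] and of the nonsmooth subgradient method [16]. We also use the fact that noise can create a drift along a manifold of equilibria [17], including a circulating drift [18]. The difficulty here is that the errors are not ours to choose. One fixed $C^2$ function must make the algorithm's own errors drive it around a critical curve forever, even on the boundary of (2).

| Games | Perturbations | Condition ($0<p\le1$, $q>0$) |
|---|---|---|
| Smooth | Spherical, as in [1] | $p-q>\frac12$ and $p+2q>1$ (exact) |
| Smooth, no interval of KKT values | Spherical, as in [1] | $p>2q$ (exact) |
| Smooth | Truncated Gaussian | $p-q>\frac12$ (sufficient) |
| Lipschitz | Truncated Gaussian | $2p-3q>1$ (sufficient) |

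Table 1: Conditions for convergence with probability 1 in every game of a class.

## 2 Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\nabla_n$ for the gradient with respect to the action of player $n$.

**Definition 1.** A *game* has players $n=1,\dots,N$. Player $n$ has a compact convex action set $\mathcal A_n\subset\mathbb R^{d_n}$ with nonempty interior and a Lipschitz reward $u_n:\mathbb R^d\to\mathbb R$, where $d=\sum_n d_n$. We set $\mathcal A=\prod_n\mathcal A_n$ and $F=\sum_nu_n$. The game is *smooth* if every $u_n$ has a Lipschitz gradient.

Rewards that are $C^2$ near $\mathcal A$ give a smooth game after a cutoff away from $\mathcal A$. Let $\mathcal N(x)$ be the normal cone of $\mathcal A$ at $x$, and let $\partial F$ be the Clarke subdifferential. The players aim for the set

$$\mathcal K=\{x\in\mathcal A:\ \partial F(x)\cap\mathcal N(x)\ne\emptyset\}.$$

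In a smooth game the condition reads $\nabla F(x)\in\mathcal N(x)$. Under the constraint qualification of [1], $\mathcal K$ is the KKT set defined there.

**Definition 2.** A *Sard game* is a smooth game in which $F(\mathcal K)$ has empty interior.

**Example 1. Concave objective.** If $F$ is concave on $\mathcal A$, then $\mathcal K$ is its set of maximizers, so $F(\mathcal K)$ is a single point.

**Example 2. Semialgebraic data.** If $F$ and $\mathcal A$ are semialgebraic, then $F(\mathcal K)$ is finite [19, Corollary 9].

## 3 Multi-player Bandit Learning Algorithm

We recall the algorithm of [1] and define our variant alongside it. The parameters are a memory length $M$ and the sequences $\eta(t)=\eta_0t^{-p}$ and $\delta(t)=\delta_0t^{-q}$.

### 3.1 Playing a Perturbed Action

Player $n$ fixes a ball in $\mathcal A_n$ with center $\theta_n$ and radius $r_n>\delta_0$, and sets $\alpha_n(t)=1-\delta(t)/r_n$. Given its learned action $X_n(t)$, it plays

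$$\tilde X_n(t)=\alpha_n(t)X_n(t)+(1-\alpha_n(t))\theta_n+\delta(t)Z_n(t).$$

The perturbations are independent across players and turns. They satisfy $|Z_n(t)|\le1$, so $\tilde X_n(t)\in\mathcal A_n$. Each type of perturbation comes with a gain $k_n(t)$.

- **Spherical, as in [1].** $Z_n(t)$ is uniform on the unit sphere of $\mathbb R^{d_n}$, and $k_n(t)=d_n$.
- **Truncated Gaussian.** Let $\lambda(t)=\log(t+2)$ and draw a standard Gaussian vector $g\in\mathbb R^{d_n}$. Set $Z_n(t)=g/\lambda(t)$ if $|g|\le\lambda(t)$, and $Z_n(t)=0$ otherwise. The gain is $k_n(t)=\alpha_n(t)\lambda(t)^2$.

### 3.2 Communication

Players relay recent reward values to their current neighbors. Let $I_m^n(t)\in\{0,1\}$ indicate whether, at turn $t$, player $n$ knows the reward that player $m$ earned at turn $t-M$.

**Definition 3.** The communication is *admissible* if each $I_m^n(t)$ is a function of $\Gamma(t)$ and has stationary mean $\pi_m^n>0$. Here $\Gamma$ is a finite time-homogeneous Markov chain with one recurrent class, independent of the perturbations.

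This is the property that [1, Section 4 and Lemma 1] derives from its network assumptions: an ergodic Markov graph with connected union, a proper protocol, and a large enough $M$. By *full communication* we mean a fixed complete graph on which all known rewards are broadcast, with any $M\ge1$.

For a constant $0<\varepsilon_0\le\min_{m,n}\pi_m^n$, player $n$ computes

$$p_m^n(t)=\frac1t\sum_{j\le t}I_m^n(j),\qquad a_m^n(t)=\frac1{\max\{p_m^n(t),\varepsilon_0\}}.$$

### 3.3 Learning the Next Action

The learned action stays at its initial value during the first $M$ turns. For $t>M$,

$$Y_n(t)=\frac{k_n(t-M)Z_n(t-M)}{\delta(t-M)}\sum_m a_m^n(t)I_m^n(t)\,u_m(\tilde X(t-M)),$$

$$X_n(t+1)=\Pi_{\mathcal A_n}\big(X_n(t)+\eta(t)Y_n(t)\big),$$

where $\Pi$ is the Euclidean projection. We say that the algorithm *converges* if $\operatorname{dist}(X(t),\mathcal K)\to0$. The played profile $\tilde X(t)$ then approaches $\mathcal K$ as well.

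## 4 Convergence Analysis

This section states the results and outlines the arguments. The proofs are in the appendix.

**Theorem 1 (Main Theorem).** *Fix $0<p\le1$ and $q,\eta_0,\delta_0>0$. Let the perturbations be spherical and the communication admissible.*

*(a) If $p-q>\frac12$ and $p+2q>1$, the algorithm converges with probability 1 in every smooth game. Otherwise, there is a game with $C^2$ rewards in which it fails to converge with positive probability.*

*(b) If $p>2q$, the algorithm converges with probability 1 in every Sard game. Otherwise, it fails with probability 1 in a one-player game with a strictly concave quadratic reward.*

*The failures occur with box action sets, $\theta_n=0$, a common radius $r_n=r$ and full communication, for every $M\ge1$ and every initial profile.*

**Theorem 2.** *Fix $0<p\le1$ and $q,\eta_0,\delta_0>0$. With truncated Gaussian perturbations and admissible communication, the algorithm converges with probability 1 in every smooth game if $p-q>\frac12$, and in every game if $2p-3q>1$.*

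For the positive results, we show that a Moreau envelope of the objective, smoothed in the Gaussian case, increases along the trajectory up to errors. For spherical perturbations, these errors cost $O(\eta^2/\delta^2)$ per turn from the noise and $O(\eta\delta^2)$ from the bias. Condition (2) says exactly that both costs are summable. The communication error is a martingale difference plus a telescoping term, up to a remainder that needs no further condition. Lemma 1 in Section 7 and Lemma 2 in Section 8 give these estimates, and Section 9 deduces convergence.

For necessity, we show that either cost can be realized. In Section 10 we take a closed fractal curve along which a function $W$ varies although $\nabla W=0$. We add to the reward a narrow ridge of infinite length that winds ever closer to this curve. A further term turns either the bias or the noise into a force along the ridge. In Section 11 we show that this force overcomes the resistance of $W$, which then oscillates forever along the trajectory. An additional coordinate, coupled to $W$, cannot follow these oscillations while staying near $\mathcal K$.

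## 5 Conclusions

We have characterized the polynomial tunings for which the algorithm of [1] converges, both for all smooth games and for Sard games. The conditions under admissible communication are the same as under full communication. Truncated Gaussian perturbations give convergence for smooth games throughout the range (1), and for Lipschitz games when $2p-3q>1$.

Our results give no convergence rates. The non-concave counterexamples have a dimension that depends on $(p,q)$, and they oscillate extremely slowly. We leave open the exact conditions in a fixed dimension, and whether Theorem 2 is sharp.

## 6 Broader Impact

The results are mathematical. They clarify which tunings of a distributed learning rule carry a worst-case guarantee, and we see no ethical concern specific to them.

# Appendix

Throughout, $t$ is large, and

$$\eta_t=\eta(t),\qquad\delta_t=\delta(t-M),\qquad\lambda_t=\lambda(t-M),\qquad\sigma_t=\eta_t/\delta_t.$$

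The constants $c,C>0$ and those in $O(\cdot)$ are deterministic and may change between lines. A constant $C'$ may be random but is finite with probability 1. We write $a\asymp b$ for $cb\le a\le Cb$.

Let $\mathcal F_t$ be generated by $\{\Gamma(j):j\le t\}$ and $\{Z(j):j<t-M\}$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Then $X(1),\dots,X(t)$ and the weights $a_m^n(t)I_m^n(t)$ are $\mathcal F_t$-measurable, while $Z(t-M)$ is independent of $\mathcal F_t$.

## 7 Gradient Bias and Noise

We treat three settings together. Below, $L$ is a large constant, chosen in particular so that $L_t\ge1$.

| Setting | $L_t$ | $s_t$ | $\beta_t$ |
|---|---|---|---|
| (i) Spherical, smooth game | $L$ | $\sigma_t$ | $\delta_t$ |
| (ii) Gaussian, smooth game | $L$ | $\sigma_t\lambda_t^2$ | $1/t$ |
| (iii) Gaussian, any game | $L\lambda_t/\delta_t$ | $\sigma_t\lambda_t^2$ | $1/t$ |

**Lemma 1.** *In each setting there are deterministic functions $u_m^t$, with sum $F_t$, that satisfy the following on $\mathcal A$.*

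1. *$|\nabla u_m^t|\le C$, and both $\nabla u_m^t$ and $\nabla F_t$ are $L_t$-Lipschitz.*
2. *$|u_m^{t+1}-u_m^t|\le C\delta_t/t$ and $|\nabla u_m^{t+1}-\nabla u_m^t|\le Ct^{-1/2}$.*
3. *$|\eta_tY(t)|\le Cs_t$ and $\mathbb E_tY_n(t)=\sum_ma_m^n(t)I_m^n(t)\nabla_nu_m^t(X(t-M))+O(\beta_t)$.*
4. *If $x_j\to x$ and $t_j\to\infty$, then every limit point of $\nabla F_{t_j}(x_j)$ lies in $\partial F(x)$.*

*Proof.* The bound on $Y(t)$ holds because the rewards and weights are bounded.

In setting (i), take $u_m^t=u_m$. Only the conditional mean needs proof. Expand $u_m(\tilde X(t-M))$ to first order around $X(t-M)$, with remainder $O(\delta_t^2)$. Then use $\mathbb EZ_n=0$, $\mathbb E[d_nZ_nZ_n^\top]=I$ and independence across players.

In settings (ii) and (iii), let $\varepsilon_t=\delta_t/\lambda_t$ and $\alpha_n=\alpha_n(t-M)$. Let $A_t(x)$ have blocks $\alpha_nx_n+(1-\alpha_n)\theta_n$. For a standard Gaussian $g\in\mathbb R^d$, put $u_m^t(x)=\mathbb E\,u_m(A_t(x)+\varepsilon_tg)$. Gaussian integration by parts gives

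$$\nabla_nu_m^t(x)=\alpha_n\,\mathbb E\,\nabla_nu_m(A_t(x)+\varepsilon_tg)=\frac{\alpha_n}{\varepsilon_t}\,\mathbb E\big[g_nu_m(A_t(x)+\varepsilon_tg)\big].\tag{3}$$

The first expression bounds the gradient and gives the Lipschitz constant in (ii). The second gives the Lipschitz constant $C/\varepsilon_t$ in (iii).

From turn $t$ to $t+1$, the mean $A_t(x)$ changes by $O(\delta_t/t)$ and $\varepsilon_t$ changes by $O(\varepsilon_t/t)$. This gives the first bound in item 2. The two Gaussian laws are then $O(\lambda_t/t)$ apart in total variation, which gives the second.

Without truncation, (3) would give the mean in item 3 exactly. Truncation has probability at most $Ce^{-\lambda_t^2/4}$, which decays faster than any power of $t$. By Cauchy–Schwarz it changes the mean by $O(1/t)$.

Item 4 follows from the first expression in (3), since $\partial F$ is bounded, upper semicontinuous and convex-valued. ∎

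## 8 Communication Bias and Noise

**Lemma 2.** *Let $G_t:\mathcal A\to\mathbb R^d$ be deterministic and $CL_t$-Lipschitz, with $|G_t|\le C$ and $|G_{t+1}-G_t|\le Ct^{-1/2}$. Then*

$$\eta_t\langle G_t(X(t)),Y(t)\rangle=\eta_t\langle G_t(X(t)),\nabla F_t(X(t))+b_t\rangle+\xi_{t+1}+J_t-J_{t+1}+O(L_ts_t^2+\eta_tt^{-1/2}).$$

*Here $|b_t|\le C'(\beta_t+t^{-1/4})$, $|J_t|\le C\eta_t$, and $\xi_{t+1}$ is a martingale difference with $|\xi_{t+1}|\le Cs_t$.*

*Proof.* Fix $m,n$ and omit them from $I$, $\pi$ and $a$. The chain $\Gamma$ is finite with one recurrent class, and $I/\pi-1$ has stationary mean zero. So the Poisson equation has a solution $\Phi$:

$$I(t)/\pi-1=\Phi(\Gamma(t))-\mathbb E_t\Phi(\Gamma(t+1)).$$

The partial sums of the left side are therefore a martingale with bounded increments, plus $O(1)$. Azuma's inequality and the Borel–Cantelli lemma give $|p_m^n(t)-\pi|\le C't^{-1/4}$. Since $\varepsilon_0\le\pi$, also $|a(t)-1/\pi|\le C't^{-1/4}$.

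We have $|X(t)-X(t-M)|\le Cs_t$. Hence Lemma 1 gives, with $b_t$ as stated,

$$\mathbb E_tY_n(t)=\nabla_nF_t(X(t))+b_{t,n}+\sum_m\Big(\frac{I_m^n(t)}{\pi_m^n}-1\Big)\nabla_nu_m^t(X(t))+O(L_ts_t).$$

The last term contributes $O(L_ts_t^2)$ because $\eta_t\le Cs_t$. The difference $Y(t)-\mathbb E_tY(t)$ contributes a martingale difference of size $O(s_t)$.

For the sum, put $h_t=\eta_t\langle G_{t,n}(X(t)),\nabla_nu_m^t(X(t))\rangle$ and $\Phi_t=\Phi(\Gamma(t))$. Then

$$h_t\Big(\frac{I(t)}\pi-1\Big)=h_t(\Phi_{t+1}-\mathbb E_t\Phi_{t+1})+(h_t\Phi_t-h_{t+1}\Phi_{t+1})+(h_{t+1}-h_t)\Phi_{t+1}.$$

These terms have the required forms, since $|h_t|\le C\eta_t$ and $|h_{t+1}-h_t|\le C\eta_t(L_ts_t+t^{-1/2})$. Summing over $m,n$ completes the proof. ∎

## 9 Proof of Convergence

We prove Theorem 2 and the positive parts of Theorem 1. Under the conditions of Theorem 1(a) or Theorem 2,

$$\sum_t\big(L_ts_t^2+\eta_t\beta_t^2+\eta_tt^{-1/2}\big)<\infty.\tag{4}$$

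We call this the *summable case*. The *Sard case* is setting (i) with $p>2q$ and a Sard game.

**Step 1: The envelope.** For $x\in\mathcal A$, define

$$e_t(x)=\max_{y\in\mathcal A}\{F_t(y)-L_t|y-x|^2\},\qquad G_t(x)=L_t(\hat x-x),$$

where $\hat x$ is the maximizer. The maximized function is $L_t$-strongly concave. Comparing $\hat x$ with $x$ gives $L_t|\hat x-x|^2\le F_t(\hat x)-F_t(x)$. Therefore $|G_t|\le C$ and

$$\langle G_t(x),\nabla F_t(x)\rangle\ge L_t\Big(F_t(\hat x)-F_t(x)-\frac{L_t}2|\hat x-x|^2\Big)\ge\frac12|G_t(x)|^2.\tag{5}$$

By strong concavity, changing $x$ or increasing $t$ by one moves $\hat x$ by at most $C/L_t$ times the change in the gradient of the maximized function at $\hat x$. Together with Lemma 1 and $|L_{t+1}/L_t-1|\le C/t$, this shows that $G_t$ satisfies the hypotheses of Lemma 2. Also,

$$|e_{t+1}-e_t|\le\sup_{\mathcal A}|F_{t+1}-F_t|+C|L_{t+1}-L_t|/L_t^2\le C\delta_t/t.$$

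If $\bar x\notin\mathcal K$, then $|G_t|$ is bounded below by a positive constant near $\bar x$ for all large $t$. Otherwise $G_{t_j}(x_j)\to0$ along some $x_j\to\bar x$ and $t_j\to\infty$, so $\hat x_j\to\bar x$. Optimality gives $\nabla F_{t_j}(\hat x_j)-2G_{t_j}(x_j)\in\mathcal N(\hat x_j)$. Passing to the limit with item 4 of Lemma 1 gives $\bar x\in\mathcal K$, a contradiction.

**Step 2: Two inequalities.** Projection onto $\mathcal A$ does not increase the distance to the maximizer $\hat x$ associated with $X(t)$. Hence

$$e_t(X(t+1))\ge e_t(X(t))+2\eta_t\langle G_t(X(t)),Y(t)\rangle-L_t|\eta_tY(t)|^2.$$

Applying Lemma 2, (5) and $2\langle G,b\rangle\ge-\frac12|G|^2-2|b|^2$, we obtain

$$e_{t+1}(X(t+1))-e_t(X(t))\ge\tfrac12\eta_t|G_t(X(t))|^2+E_t.\tag{6}$$

For $x^\circ$ in a fixed countable dense subset of $\mathcal A$, Lemma 2 applied to the map $x\mapsto x-x^\circ$ gives similarly

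$$|X(t+1)-x^\circ|^2-|X(t)-x^\circ|^2\le C'\eta_t+E_t^\circ.\tag{7}$$

Each of $E_t$ and $E_t^\circ$ consists of a martingale difference of size $O(s_t)$, a telescoping term of size $O(\eta_t)$, and a remainder. The remainder is bounded by $C'$ times the summand in (4), plus the summable term $C\delta_t/t$.

Write $\eta_{i,j}=\sum_{i\le t<j}\eta_t$. We claim that with probability 1, for every $\epsilon>0$ and all large $i$,

$$\Big|\sum_{i\le t<j}E_t\Big|\le\epsilon(1+\eta_{i,j})\quad\text{for all }j>i,\tag{8}$$

and likewise for each $E^\circ$.

In the summable case, the martingale is bounded in $L^2$, so $\sum_tE_t$ converges. In the Sard case, the remainder is $o(\eta_t)$. Over a stretch with $\eta_{i,j}\le2$ we have $\sum_{i\le t<j}s_t^2\le Ci^{-(p-2q)}$. By the maximal Azuma inequality, the martingale moves by more than $\epsilon$ during such a stretch with probability at most $2\exp(-c\epsilon^2i^{p-2q})$. This is summable in $i$. Every late stretch splits into at most $1+\eta_{i,j}$ such stretches, which proves (8).

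**Step 3: The bounded sequence $e_t(X(t))$ converges.** In the summable case, this follows from (6) and the convergence of $\sum_t E_t$.

In the Sard case, $e_t=e$ and $G_t=G$ do not depend on $t$. The zero set of $G$ is $\mathcal K$, and $e=F$ on $\mathcal K$. Suppose that $e(X(t))$ does not converge. Since $e(\mathcal K)$ is compact with empty interior, it is disjoint from some interval $[c_1,c_2]$, $c_1<c_2$, lying strictly between the lower and upper limits. By compactness, $|G|\ge g>0$ on $e^{-1}([c_1,c_2])$.

The steps tend to zero. So there are arbitrarily late $i<j$ with $e(X(i))=c_2-o(1)$, $e(X(j))<c_1$, and $e(X(t))\in[c_1,c_2]$ for $i\le t<j$. For $\epsilon<g^2/2$, (6) and (8) give $e(X(j))-e(X(i))\ge-\epsilon$. This is a contradiction when $\epsilon$ is small.

**Step 4: All limit points lie in $\mathcal K$.** Suppose that $\bar x\notin\mathcal K$ is a limit point. By Step 1, there are $g,\varrho>0$ such that $|G_t|\ge g$ within distance $3\varrho$ of $\bar x$ for large $t$. Choose $x^\circ$ within $\varrho/2$ of $\bar x$. Then $|X(i)-x^\circ|\le\varrho$ for infinitely many $i$.

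By (7) and (8), there is $h>0$ such that, for all large such $i$, we have $|X(j)-x^\circ|\le2\varrho$ whenever $\eta_{i,j}\le2h$. Choose $j$ with $\eta_{i,j}\in[h,2h]$. Then (6) and (8) give

$$e_j(X(j))-e_i(X(i))\ge g^2h/2-o(1),$$

contradicting Step 3. ∎

## 10 Construction of the Counterexamples

Assume that $p>2q$ and that (2) fails. The simpler case $p\le2q$ is treated in Section 11.4. Put

$$\kappa=\min\{q,(p-2q)/2\}>0.$$

The failure of (2) means that $p+2\kappa\le1$. Also $p-q\ge3\kappa$. Hence

$$\delta_t\le Ct^{-\kappa},\qquad\sigma_t\le Ct^{-3\kappa},\qquad\sigma_t^2+1/t\le C\eta_tt^{-2\kappa}.\tag{9}$$

In the *bias case*, $\kappa=q$, we have $\delta_t^2\asymp t^{-2\kappa}$. In the *noise case*, $\kappa<q$, we have $\sigma_t^2\asymp\eta_tt^{-2\kappa}$.

Fix an integer $\nu>1+4/\kappa$, so that $\nu\ge5$. We use two classical results.

- **Assouad's embedding theorem [20].** There are $k$ and a 1-periodic map $\gamma:\mathbb R\to\mathbb R^k$ with $|\gamma(a)-\gamma(b)|\asymp\operatorname{dist}(a-b,\mathbb Z)^{1/\nu}$.
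- **Whitney's extension theorem [21, Chapter VI, Theorem 4].** If $|W(y)-W(y')|\le C|y-y'|^\nu$ on a compact Euclidean set $\Lambda$, then $W$ extends to a $C^{\nu-1}$ function with Lipschitz derivatives of order $\nu-1$, whose derivatives of orders $1,\dots,\nu-1$ vanish on $\Lambda$. In particular, $|\nabla W(y)|\le C\operatorname{dist}(y,\Lambda)^{\nu-1}$.

We regard $\Lambda=\gamma(\mathbb R)$ as a subset of $\mathbb R^k\times\{0\}\subset\mathbb R^{k+2}$.

### 10.1 The Track

For large $v$, let

$$\tau(v)=\log\log\log v,\qquad\rho(v)=\tau'(v)^{1/(\nu-1)},\qquad\mu(v)=1/\tau(v),\qquad\omega(v)=v\tau(v)^2.$$

Note that $\rho$ decreases to zero, $\rho^{(j)}=O(\rho v^{-j})$, and $1/\rho\le\mu\omega\le\omega$.

**Lemma 3.** *There is a smooth curve $T(v)\in\mathbb R^{k+2}$, defined for large $v$, such that for $j\ge1$ and $v'>v$,*

$$|T(v)-\gamma(\tau(v))|\le C\rho(v),\qquad|T^{(j)}(v)|\le C_j\rho(v)^{1-j},\qquad|T(v')-T(v)|\ge c\min\{v'-v,\rho(v)\}.$$

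*Proof.* Use a parameter $s$ with $ds=dv/\rho$, so that $d\tau/ds=\rho^\nu$. Over an $s$-interval of length 2, $\rho$ changes by a factor $1+o(1)$ and $\gamma(\tau)$ changes by $O(\rho)$. Convolve $\gamma(\tau)$, as a function of $s$, with a smooth probability density on $[-1,1]$. The resulting curve $\bar\gamma(s)\in\mathbb R^k$ is within $O(\rho)$ of $\gamma(\tau)$, and each of its derivatives is $O(\rho)$. For a large constant $K$, set

$$T=\big(\bar\gamma(s),\ \rho\cos(s/K),\ \rho\sin(s/K)\big).$$

The first two bounds follow.

For the third, write $\rho=\rho(v)$. If $\rho(v')\le\rho/2$, the last two coordinates give a distance of at least $\rho/2$. Otherwise $v'\le2^{\nu-1}v$, and

$$(\rho/2)^\nu(s'-s)\le\tau(v')-\tau(v)\le\tfrac12.$$

Thus $|\bar\gamma(s')-\bar\gamma(s)|\ge c\rho(s'-s)^{1/\nu}-C\rho$, with constants independent of $K$. Choose $K$ so that this is at least $\rho$ when $s'-s\ge K$. When $s'-s<K$, the last two coordinates give a distance of at least $c\rho(s'-s)\ge c(v'-v)$. ∎

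In particular, $|T'|\asymp1$. Fix a small $c_0\in(0,1)$, and suppose that $|y-T(\bar v)|<c_0\rho(\bar v)$ for some large $\bar v$. By Lemma 3, every point of the track that is at least as close to $y$ has parameter within $Cc_0\rho(\bar v)$ of $\bar v$. On that interval, the second derivative of $|y-T(\cdot)|^2$ is bounded below by a positive constant.

So each $y$ in this tube has a unique nearest point $T(v(y))$. The implicit function theorem and repeated differentiation give

$$\nabla v=\frac{T'}{|T'|^2-\langle y-T,T''\rangle},\qquad|\nabla^jv|\le C_j\rho^{1-j}.\tag{10}$$

Hence $|\nabla v|\asymp1$, $\langle\nabla v,T'\rangle\asymp1$ and $\nabla v\perp y-T$. From now on, $T,\rho,\mu,\omega$ are evaluated at $v(y)$.

### 10.2 The Driving Term

An action profile has orthonormal coordinates $(y,z,w)$, with $y\in\mathbb R^{k+2}$ and $w\in\mathbb R$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Let $\epsilon>0$ be a small constant.

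**Bias case.** Here $z\in\mathbb R^{k+2}$ and all players have one-dimensional actions. One player controls $w$. For each $i$, two players with actions $x_i,x_i'$ determine

$$y_i=(3x_i+4x_i')/5,\qquad z_i=(-4x_i+3x_i')/5.$$

The players' perturbations are independent signs. In the new coordinates, $(Z_{y_i},Z_{z_i})$ is uniform on the four points $\pm(\frac75,-\frac15)$ and $\pm(\frac15,\frac75)$. Therefore

$$\mathbb E[Z_{y_j}Z_{z_i}^3]=\tfrac{168}{625}\,\mathbf 1_{\{i=j\}}.\tag{11}$$

Define

$$h(v,\zeta)=\epsilon\,\chi(|\zeta|^2)\sum_iT_i'(v)\zeta_i^3.$$

**Noise case.** Here $z\in\mathbb R^2$ and there are two players. The first controls $z_1$. The second controls $(y,z_2,w)$, of dimension $d_2=k+4$. Put $\Sigma=\operatorname{diag}(1,d_2)$.

**Lemma 4.** *There are smooth $2\pi$-periodic symmetric $2\times2$ matrices $H(\varphi)$ and $Q(\varphi)$ such that $H=I+O(\epsilon)$, $HQ+QH-H'$ is positive definite, and $\operatorname{tr}(Q\Sigma)<0$, for all $\varphi$.*

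*Proof.* Let

$$R=\begin{pmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&-\cos\varphi\end{pmatrix},\qquad\vartheta=\epsilon\sin\varphi,\qquad j=\vartheta'\cos\varphi-\tanh\vartheta\,\sin\varphi.$$

The mean $\bar j$ of $j$ over a period equals the mean of $(\vartheta-\tanh\vartheta)\sin\varphi$, so $\bar j>0$. Define a periodic function $\psi$ by $\psi(0)=0$ and $(d_2+1)\psi'=(d_2-1)(j-\bar j)$. Set

$$H=e^{\psi}(\cosh\vartheta\,I+\sinh\vartheta\,R),\qquad Q_0=\tfrac12(\psi'I+\vartheta'R+\tanh\vartheta\,R').$$

Then $H=I+O(\epsilon)$ is positive definite. Since $R^2=I$ and $RR'+R'R=0$,

$$HQ_0+Q_0H=\psi'H+\vartheta'RH+e^\psi\sinh\vartheta\,R'=H'.$$

Moreover, $2\operatorname{tr}(Q_0\Sigma)=(d_2+1)\psi'-(d_2-1)j=-(d_2-1)\bar j<0$. Take $Q=Q_0+\epsilon'I$ with a small $\epsilon'>0$. ∎

Let $\varphi(v)$ be a primitive of $\omega(v)$, and define

$$h(v,\zeta)=-\tfrac12\chi(|\zeta|^2)\,\zeta^\top\big(H(\varphi(v))-I\big)\zeta.$$

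In both cases, we fix $\epsilon$ so small that $|\nabla_\zeta h|\le|\zeta|/2$.

### 10.3 The Rewards

Let $D^2=|y-T|^2+|z|^2$, so that $\nabla(D^2)=2(y-T,z)$. For a large $v_0$, define

$$P(y,z)=\chi\Big(\frac{8D^2}{c_0^2\rho^2}\Big)\big(1-\chi(v/v_0)\big)\,\mu\Big[-\frac{D^2}2+\frac{h(v,\omega z)}{\omega^2}\Big]\tag{12}$$

when $y$ is in the tube, and $P=0$ elsewhere.

By (10), the $j$-th derivatives of $D^2$ are $O(\rho^{2-j})$ on the support. Those of the two outer cutoffs are $O(\rho^{-j})$. Those of $h(v,\omega z)/\omega^2$ are $O(\omega^{j-2})$, since each differentiation costs at most a factor $C\omega$. Hence

$$|\nabla^jP|\le C\mu\rho^{2-j}\quad(j\le2),\qquad|\nabla^jP|\le C\mu\omega^{j-2}\quad(j=3,4).\tag{13}$$

The function $P$ is smooth off $\Lambda\times\{0\}$, since points of its support with $v\to\infty$ accumulate only there. Where $P\neq0$, the last two coordinates of $y$ have norm at least $\rho/2$, so the distance to $\Lambda\times\{0\}$ is at least $\rho/2$. Since $\mu\to0$, (13) shows that $\nabla^jP=o(\operatorname{dist}^{2-j})$ near this set for $j\le2$. Therefore $P$ is $C^2$ everywhere.

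Fix $r>\delta_0$. Choose $B>r$ so that the track and the support of $P$ lie in the ball of radius $B/2$ around the origin, and let $\mathcal A_n=[-B,B]^{d_n}$. Define $W(\gamma(a))=2B\sin(2\pi a)$, and extend $W$ to $\mathbb R^{k+2}$ by Whitney's theorem. The rewards are $u_n=F/N$, where

$$F(y,z,w)=F_0+P(y,z)+wW(y)+w^2/2$$

and the constant $F_0$ makes $F\ge1$ on $\mathcal A$. These rewards are $C^2$.

## 11 Proof of Non-convergence

### 11.1 Preliminaries

We need an exponential drift estimate of a standard type [22].

**Lemma 5.** *Let $S$ be a stopping time and $(V_t)_{t_0\le t\le S}$ an adapted process with $V_{t_0}<1$. Write $\Delta V=V_{t+1}-V_t$. Suppose that $|\Delta V|\le\frac12$ for $t<S$. Suppose also that, for some deterministic $b_t$,*

$$|\Delta V|\le b_t\quad\text{and}\quad\mathbb E_t\Delta V\le-2b_t^2\log t\qquad\text{whenever }t<S\text{ and }V_t\ge1.$$

*Then, given $\mathcal F_{t_0}$, the probability that $V_t\ge2$ for some finite $t\le S$ is at most $\sum_{j\ge t_0}j^{-2}$.*

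*Proof.* Fix $j\ge t_0$. On the event $\{j<S,\ V_j<1\}$ we have $V_{j+1}\le\frac32$. By Hoeffding's lemma, $\exp(4V_t\log j)$ is a supermartingale from turn $j+1$ until $S$ or the first return below 1. So $V$ reaches 2 during this period with probability at most $j^{-2}$. Sum over $j$. ∎

Let $\alpha(t)=1-\delta(t)/r$ and $\bar X(t)=\alpha(t)X(t)=(y_t,z_t,w_t)$. The played profile is $\bar X(t)+\delta(t)Z(t)$. Write $Z=Z(t-M)$ and $\hat Z=(d_nZ_n)_n$, and put

$$g_t(x)=\mathbb E\big[\hat ZF(x+\delta_tZ)\big]/\delta_t.$$

We have $\mathbb E\hat Z=0$ and $\mathbb E\hat ZZ^\top=I$, and $\nabla F$ is Lipschitz near $\mathcal A$. Hence $g_t$ is $C$-Lipschitz and $g_t=\nabla F+O(\delta_t)$. If $F$ is $C^4$ on the ball of radius $\delta_t$ around $x$, the symmetry of $Z$ gives

$$g_t(x)=\nabla F(x)+\frac{\delta_t^2}6\,\mathbb E\big[\hat Z\,\nabla^3F(x)[Z,Z,Z]\big]+O\big(\delta_t^3\sup|\nabla^4F|\big),\tag{14}$$

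with the supremum over that ball.

Near the track, the projection affects only $w$. Under full communication, all weights are $1+O(1/t)$. The delay displaces the argument of $g_t$ by $O(\sigma_t)$, and $\alpha(t+1)-\alpha(t)=O(\delta_t/t)$. By (9), the increment $\Delta$ of $(y_t,z_t)$ therefore satisfies

$$\mathbb E_t\Delta=\alpha(t+1)\eta_t\big(g_t(\bar X(t))+O(t^{-3\kappa})\big),\qquad\Delta=\sigma_t\big(F(\bar X(t))\hat Z+o(1)\big).\tag{15}$$

Here we keep only the $(y,z)$ components on the right. All $o(\cdot)$ terms are uniform as $t\to\infty$.

### 11.2 Following the Track

Write $\tau_t=\tau(t)$ and define

$$\ell_t=t^{-\kappa}\tau_t\sqrt{\log t},\qquad U_t=\frac{t^\kappa}{\tau_t^4\sqrt{\log t}},\qquad f_t=t^{-2\kappa}U_t\tau_t=\frac1{U_t\tau_t^7\log t}.$$

These are, respectively, the scales of the distance from the track, of a lower barrier for the position along it, and of a lower bound on the driving force near that barrier.

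We measure progress by $\hat v=v$ in the bias case. In the noise case we use

$$\hat v=v-\tfrac12\chi(\omega^2|z|^2)\,\omega|\nabla v|^2z^\top Q(\varphi(v))z.$$

In both cases, $|\hat v-v|\le C/\omega$ and $|\nabla^j\hat v|\le C\omega^{j-1}$ for $j=1,2,3$. Let $D_t,v_t,\hat v_t$ be the values at $\bar X(t)$.

**Lemma 6.** *With positive probability, $D_t\le2\ell_t$ and $U_t/2\le v_t\le t$ for all large $t$.*

*Proof.* **Step 1: Reaching the track.** Fix a large $t_0$, put $\sigma=\sigma_{t_0}$, and let $x^\circ=(T(3U_{t_0}),0,0)/\alpha(t_0)\in\mathcal A$.

For $t_0/2\le t<t_0$, player $n$ takes a step $sZ_n$ before projection, where $c\sigma\le s\le C\sigma$ because $F\ge1$. Let $a=x_n^\circ-X_n(t)$. With positive probability, $\langle Z_n,a\rangle\ge|a|/2$ for every player at every one of these turns. Then

$$|a-sZ_n|^2\le|a|^2-s|a|+s^2.$$

So $|a|$ decreases by at least $c\sigma/4$ when $|a|\ge2C\sigma$, and otherwise it stays at most $3C\sigma$. Since $t_0\sigma\to\infty$, we obtain $|X(t_0)-x^\circ|=O(\sigma)$ with positive probability. We condition on this $\mathcal F_{t_0}$-measurable event.

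Define

$$V_t^{(1)}=D_t^2/\ell_t^2,\qquad V_t^{(2)}=3-\hat v_t/U_t.$$

Both are $o(1)$ at $t_0$. Let $S$ be the first turn at which either is at least 2.

For $t<S$ we have $D_t\le2\ell_t$ and $v_t\ge U_t/2$. By induction, $v_t\le t$, because $v$ changes by $O(\sigma_t)$ per turn. Hence $\rho\ge\rho(t)\ge t^{-\kappa/4}$, which is much larger than $\ell_t$, $\delta_t$ and $\sigma_t$. The next iterate and the ball of radius $\delta_t$ around $\bar X(t)$ therefore lie where the two outer cutoffs in (12) equal 1. In this region,

$$|\nabla W|+|\mu'|\le C\tau'(v)\le\frac C{U_t\log t\,\log\log t}=o(f_t),\qquad f_t\le t^{-\kappa}.\tag{16}$$

**Step 2: Staying near the track.** Let $t<S$. Since $y-T\perp\nabla v$ and $|\nabla_\zeta h|\le|\zeta|/2$, (12) and (16) give

$$\langle(y-T,z),\nabla_{y,z}F\rangle\le-\mu D^2/2+CDt^{-\kappa}.$$

The Hessian of $D^2$ is bounded, $\mu\ge1/\tau_t$, and $g_t=\nabla F+O(t^{-\kappa})$. So (15) gives

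$$\mathbb E_t[D_{t+1}^2-D_t^2]\le-c\eta_tD_t^2/\tau_t+C\eta_tD_tt^{-\kappa}+C\sigma_t^2.$$

If $V_t^{(1)}\ge1$, the first term dominates by (9). The change in $\ell_t$ contributes $O(1/t)$ to $\Delta V^{(1)}$. Thus $\mathbb E_t\Delta V^{(1)}\le-c\eta_t/\tau_t$.

Moreover, $|\Delta V^{(1)}|\le b_t:=C(\sigma_t/\ell_t+1/t)$ for all $t<S$, and $b_t^2\log t=O(\eta_t/\tau_t^2)$. So Lemma 5 applies to $V^{(1)}$.

**Step 3: Moving along the track.** Let $t<S$ and $V_t^{(2)}\ge1$. Then $v_t\asymp U_t$, and

$$t^{-2\kappa}\mu\omega\asymp f_t,\qquad\omega\ell_t\asymp1/\tau_t,\qquad(t^{-2\kappa}+\omega\ell_t^3)/\rho=o(f_t).\tag{17}$$

In particular, $\chi(\omega^2|z|^2)=1$ within distance $\ell_t$ of the iterate. We claim that

$$\mathbb E_t[\hat v_{t+1}-\hat v_t]\ge c\eta_tf_t.\tag{18}$$

*Bias case.* Locally,

$$P=-\tfrac12\mu D^2+\epsilon\mu\omega\sum_iT_i'z_i^3.$$

Since $\nabla_y(D^2)\perp\nabla v$, (16) and (17) give

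$$\langle\nabla v,\nabla_yF\rangle=O(\tau'(v)+\omega\ell_t^3/\rho)=o(f_t).$$

In a third derivative of the cubic term, the part in which $j\ge1$ derivatives fall on the coefficient is $O(\omega(\ell_t/\rho)^j)=O(1/\rho)$. The other terms of $F$ also have third derivatives $O(1/\rho)$. Hence

$$\nabla^3F[Z,Z,Z]=6\epsilon\mu\omega\sum_iT_i'Z_{z_i}^3+O(1/\rho).$$

By (13), the remainder in (14) is $O(\delta_t^3\mu\omega^2)=o(f_t)$. Using (11), we get

$$\langle\nabla v,(g_t)_y\rangle=\tfrac{168}{625}\,\epsilon\,\delta_t^2\mu\omega\,\langle\nabla v,T'\rangle+o(f_t)\ge cf_t.$$

The second-order Taylor term of $v$ is $O(\sigma_t^2/\rho)=o(\eta_tf_t)$. With (15), this proves (18).

*Noise case.* Locally,

$$P=-\tfrac12\mu|y-T|^2-\tfrac12\mu z^\top Hz.$$

With $H'$ denoting the derivative in $\varphi$, we have

$$\nabla_zF=-\mu Hz,\qquad\langle\nabla v,\nabla_yF\rangle=-\tfrac12\mu\omega|\nabla v|^2z^\top H'z+o(f_t),\qquad|\nabla_yF|\le C\ell_t,$$

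$$\nabla_z\hat v=-\omega|\nabla v|^2Qz,\qquad\nabla_y\hat v=\big(1+O(\omega^2\ell_t^2)\big)\nabla v+O(\omega\ell_t^2/\rho).$$

The factor multiplying $\nabla v$ is a scalar. Therefore

$$\langle\nabla\hat v,\nabla_{y,z}F\rangle=\tfrac12\mu\omega|\nabla v|^2z^\top\big(HQ+QH-(1+o(1))H'\big)z+o(f_t)\ge-o(f_t),$$

by Lemma 4. By (13) and (14), $g_t-\nabla F=O(\delta_t^2\mu\omega)=O(f_t)$. So the first-order Taylor term of $\hat v$ has conditional mean at least $-C\eta_tf_t$.

For the second-order term, the $zz$ block of $\nabla^2\hat v$ is $-\omega|\nabla v|^2Q$. The other blocks are $O(\omega^2\ell_t+\omega^3\ell_t^2+1/\rho)=o(\omega)$. The $z$ component of $\hat Z$ has covariance $\Sigma$. By (15) and Lemma 4,

$$\tfrac12\mathbb E_t[\Delta^\top\nabla^2\hat v\,\Delta]=\tfrac12\sigma_t^2\omega\big(-F^2|\nabla v|^2\operatorname{tr}(Q\Sigma)+o(1)\big)\ge c\sigma_t^2\omega.$$

The third-order remainder is $O(\sigma_t^3\omega^2)=o(\sigma_t^2\omega)$. Since $\sigma_t^2\omega\asymp\eta_tf_t\tau_t$ and $\tau_t\to\infty$, the second-order term dominates. This proves (18).

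**Step 4: Conclusion.** We have $U_{t+1}/U_t=1+O(1/t)$ and $\hat v_t\le2t$, so $|\Delta V^{(2)}|\le C/U_t\le\frac12$ for $t<S$. If also $V_t^{(2)}\ge1$, then (18) and (9) give

$$\mathbb E_t\Delta V^{(2)}\le-c\eta_tt^{-2\kappa}\tau_t+C/t\le-\tfrac c2\eta_tt^{-2\kappa}\tau_t.$$

In that event $|\Delta V^{(2)}|\le b_t:=C(\sigma_t/U_t+1/t)$, and $b_t^2\log t=o(\eta_tt^{-2\kappa})$. So Lemma 5 applies to $V^{(2)}$ as well.

The conditional probability that $S<\infty$ is thus at most $2\sum_{j\ge t_0}j^{-2}<1$. ∎

### 11.3 Necessity in Theorem 1(a) when $p>2q$

On the event of Lemma 6, $\log v_t\asymp\log t$, so $\tau(v_t)-\tau(t)\to0$. Also $y_t-\gamma(\tau(v_t))\to0$. Hence

$$W(y_t)=2B\sin(2\pi\tau(t))+o(1).\tag{19}$$

Since $\partial_wF=W(y)+w$, every point of $\mathcal K$ satisfies one of the following:

- $w=-B$ and $W(y)\le B$;
- $W(y)=-w$;
- $w=B$ and $W(y)\ge-B$.

Suppose that the algorithm converges, so that $\operatorname{dist}(\bar X(t),\mathcal K)\to0$. There are arbitrarily late stretches of turns over which $2B\sin(2\pi\tau(t))$ increases monotonically from $-2B+o(1)$ to $2B-o(1)$. By the list above, $w_t=-B+o(1)$ at the start of such a stretch and $w_t=B-o(1)$ at its end.

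The increments of $w_t$ tend to zero. So within the stretch, $w_t=-B/2+o(1)$ at some turn and $w_t=B/2+o(1)$ at a later turn. At these turns, the list forces $W(y_t)=B/2+o(1)$ and $W(y_t)=-B/2+o(1)$, respectively. This decrease contradicts (19). Hence the algorithm does not converge on the event of Lemma 6. ∎

### 11.4 Necessity in Theorem 1(a) and (b) when $p\le2q$

Take one player with action set $[-B,B]$, where $B>r>\delta_0$, and reward $1+B^2-x^2$. Then $\mathcal K=\{0\}$. Before projection, each step has length between $\sigma_t$ and $C\sigma_t$. If $p\le q$, these lengths are bounded below, so $X(t)\to0$ is impossible.

If $q<p\le2q$, then $\sigma_t\to0$ and $\sigma_t^2\ge c\eta_t$. Lemma 1 gives $|\mathbb E_tY(t)|\le C$. For a small $\varrho>0$, large $t$ and $|X(t)|\le\varrho$, no projection occurs, and

$$\mathbb E_t[X(t+1)^2-X(t)^2]\ge\sigma_t^2-C\varrho\eta_t\ge c\eta_t.$$

For a large $t_0$, let $S$ be the first $t\ge t_0$ with $|X(t)|>\varrho$. Summing the last inequality gives

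$$c\sum_{t\ge t_0}\eta_t\,\mathbb P(S>t)\le B^2.$$

Since $\sum_t\eta_t=\infty$, we have $S<\infty$ with probability 1. This holds for every large $t_0$, so with probability 1 the algorithm does not converge. The proof of Theorem 1 is complete. ∎
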